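# A Sharp Precision Window for Sum-of-Squares Reach-Avoid Barrier Programs on Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Ong, Wagner and Wang gave barrier conditions that bound finite-time reach-avoid probabilities of stochastic differential equations from below on unbounded sets. We determine when the associated sum-of-squares programs approach the best bound that smooth barrier functions give under these conditions. The program has degree $d$, and each monomial coefficient in each identity may be wrong by at most $\delta_d$. For polynomial systems with one-sided linear growth and basic semialgebraic constraint sets, the optimal values converge to that bound on every instance if and only if $\delta_d^{-1/d}\to\infty$ and $\delta_d^{-1/d}=o(d)$. On either side of this window, affine systems of dimension at most two have errors arbitrarily close to one. Thus too much precision, including exact arithmetic, can fail as badly as too little. In the unbounded scalar diffusion example of Xue et al., at their discount rate, no exactly feasible time-independent polynomial certifies a positive bound. With a natural description of its sets, the time-independent program for that example has the window $1\ll\delta_d^{-1/d}\ll d^2$.

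**Keywords:** Stochastic Systems, Reach-avoid Probabilities, Barrier Conditions, Sum-of-Squares Programming, Numerical Precision

## 1. Introduction

Barrier functions reduce a probabilistic statement about a stochastic system to a few differential inequalities. Xue et al. (2025) gave such inequalities for finite-time reach-avoid probabilities, designed so that polynomials remain admissible on unbounded safe sets. They solved them by sum-of-squares (SOS) programming and reported bounds that generally improve with the degree.

However, on an unbounded set a small error in a leading coefficient is a large error in the function. The outcome therefore depends on the precision as well as the degree. This already matters in their experiments: we show that no positive entry of their Table 3 is attained by an exactly feasible polynomial of the stated degrees.

In this work, we determine how far the method can be taken by raising degree and precision together. Let $B^*$ be the best bound that the conditions give with arbitrary smooth functions. Let $\delta$ be the tolerance on monomial coefficients in the SOS program of degree $d$. The relevant quantity is the radius $\rho=\delta^{-1/d}$.

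Our contributions concern polynomial systems with one-sided linear growth and basic semialgebraic constraint sets.

1. The programs converge to $B^*$ on every instance exactly when $1\ll\rho\ll d$ (Theorem 1). No compactness, ellipticity, boundary regularity or moment determinacy is needed.
2. If $\rho$ stays bounded, the program asymptotically ignores all constraints outside a cube of half-width $\rho$ (Theorem 2). It can report a probability near one when the true probability is near zero (Proposition 1).
3. If $\rho$ is at least a constant times $d$, there is a planar linear system with $B^*$ near one on which the program certifies almost nothing (Theorem 4).
4. For the time-independent program in the scalar example of Xue et al., the window is $1\ll\rho\ll d^2$ (Theorem 5).

**Related Work.** Stochastic barrier certificates were developed by Prajna et al. (2007), and for finite horizons by Steinhardt and Tedrake (2012).

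*Converse results.* Xue (2026a) proves a converse theorem for infinite-horizon reach-avoid problems. Xue (2026b) gives a complete SOS hierarchy for finite-horizon safety, assuming a bounded safe set, a regular boundary and uniform ellipticity. Kordabad et al. (2025) show that polynomial certificates of almost-sure reachability need not exist. These results concern exact feasibility.

*Inexact solvers.* Roux et al. (2018) show that solver errors can produce false invariants. Waki et al. (2012) and Navascués et al. (2013) exhibit relaxations that converge because of rounding and stop converging at higher precision. Our error model is that of Lasserre and Magron (2019, Section 3.2). The qualitative phenomenon is thus known. Our contribution is a necessary and sufficient relation between tolerance and degree.

*Perturbed sums of squares.* Lasserre (2006) makes a nonnegative polynomial SOS by adding $\varepsilon\sum_i\sum_{k\le m}x_i^{2k}/k!$, and Klep et al. (2026) make this effective. Lasserre and Netzer (2007) connect small coefficient perturbations with positivity on the unit cube. Theorem 2 is a rescaled barrier version of their observation. Henrion (2025) gives a regularized hierarchy for noncompact polynomial optimization, and Zhao (2026, Section 18) relates perturbation weights to moment indeterminacy.

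Those works certify a fixed polynomial. Here the unknown polynomial must satisfy differential inequalities, and there may be no useful exact solution of any degree. Our construction truncates squares of entire functions. Analytic sums of squares also appear in the degree bounds of Zhao and Gan (2026). Our lower bound uses a finite-degree form of Krein's classical logarithmic-integral argument for moment indeterminacy.

## 2. Preliminaries

We write $f^-=\max\{-f,0\}$, and $\mathbb E[f;E]$ for $\mathbb E[f1_E]$. The degree $d$ is always even.

### 2.1 Problem Statement

Consider
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n,$$
with generator $\mathcal L=\partial_t+b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$. Let $\mathcal X$ be an open safe set, $\mathcal G\subset\mathcal X$ a closed target, and $x_0\in\mathcal X\setminus\mathcal G$. Put $K=\overline{\mathcal X\setminus\mathcal G}$. This set contains $\partial\mathcal G$ and $\partial\mathcal X$.

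**Assumption 1.** The maps $b,\sigma$ are polynomial, and for some $C_0\ge0$,
$$2x\cdot b(x)+\|\sigma(x)\|_F^2\le C_0(1+\|x\|^2).$$
Each of $K,\partial\mathcal G,\partial\mathcal X$ is empty or is described by a fixed finite list of inequalities $g_i\ge0$ with $g_i$ polynomial.

We call such data an *instance*. Let $\tau_{\mathcal G}$ be the hitting time of $\mathcal G$, set to $\infty$ if $\mathcal X$ is left first. The task is to bound $\mathbb P(\tau_{\mathcal G}\le T)$ from below.

### 2.2 Barrier-Like Conditions

Condition (12) of Xue et al. (2025) involves a function $v$ and constants $\alpha\ge0$ and $\beta>-\alpha$. Substitute $p=(1-v)/(\alpha+\beta)$ and divide each inequality by $\alpha+\beta$. The condition becomes
$$
\begin{aligned}
F_1p&:=\alpha p-\mathcal Lp-1\ge0 &&\text{on }S_1=[0,T]\times K,\\
F_2p&:=\alpha p-\partial_tp\ge0 &&\text{on }S_2=[0,T]\times\partial\mathcal G,\\
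F_3p&:=\alpha p-\partial_tp-1\ge0 &&\text{on }S_3=[0,T]\times\partial\mathcal X,\\
F_4p&:=p\ge0 &&\text{on }S_4=S_1.
\end{aligned}\tag{1}
$$
Constraints on empty sets are dropped. Their probability bound becomes
$$J(p)=1-\frac{p(0,x_0)}Z,\qquad Z=\int_0^Te^{-\alpha t}dt.$$

This is the *time-dependent case*, with variables $z=(t,x)\in\mathbb R^N$, $N=n+1$. Their condition (13) is the *stationary case*. There $\alpha>0$, $p$ depends only on $z=x$, $N=n$, and the factors $[0,T]$ are removed. The second constraint then follows from the fourth and is omitted. Our statements cover both cases unless one is specified.

Call $p\in C^{1,2}$ *feasible* if it satisfies (1), and *$r$-feasible* if it does so on the sets $S_j\cap[-r,r]^N$. Let $B^*$ and $B(r)$ be the respective suprema of $J$.

Let $\widetilde X$ be $X$ stopped on $\partial\mathcal G\cup\partial\mathcal X$. For feasible $p$, Itô's formula shows that $e^{-\alpha t}p(t,\widetilde X_t)+\int_0^{t\wedge\tau_{\mathcal G}}e^{-\alpha s}ds$ is a nonnegative local supermartingale. This recovers the guarantee of Xue et al.:
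$$B^*\le1-\frac1Z\,\mathbb E\int_0^{T\wedge\tau_{\mathcal G}}e^{-\alpha t}dt\le\mathbb P(\tau_{\mathcal G}\le T).\tag{2}$$

Let $A_j$ be the linear part of $F_j$. Put $c(t)=1+T-t$ in the time-dependent case and $c=1+1/\alpha$ in the stationary case. Then $A_jc\ge1$ for all $j$, so adding $\eta c$ repairs violations of size $\eta$.

### 2.3 Programs with a Tolerance

For $S=\{g_1\ge0,\dots,g_m\ge0\}$ and $g_0=1$, let
$$Q_d(S)=\Big\{\sum_{i=0}^m s_ig_i:\ s_i\text{ is SOS},\ \deg(s_ig_i)\le d\Big\},\qquad Q(S)=\bigcup_dQ_d(S).$$
The time interval is described by $t(T-t)\ge0$.

**Definition 1.** A polynomial $p$ is *$(d,\delta)$-accepted* if, for each constraint,
$$F_jp=q_j+e_j,\qquad q_j\in Q_d(S_j),\qquad\deg e_j\le d,\tag{3}$$
and all monomial coefficients of $e_j$ have absolute value at most $\delta$. Let $B_{d,\delta}$ be the supremum of $J$ over these polynomials.

Thus $B_{d,\delta}$ is the best value that passes a residual test with tolerance $\delta$. It is itself the value of a semidefinite program. For tolerances $\delta_d\ge0$, put $\rho_d=\delta_d^{-1/d}\in(0,\infty]$.

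The parameter $\beta$ has disappeared. In the original variables it only rescales $\delta$ by a constant, which does not affect the asymptotics of $\rho_d$.

**Problem 1.** For which sequences $(\delta_d)$ does $B_{d,\delta_d}$ converge to $B^*$?

## 3. The Precision Window

**Theorem 1.** Fix $T$, $\alpha$ and one of the two cases. The following are equivalent.

1. $B_{d,\delta_d}\to B^*$ on every instance.
2. $B_{d,\delta_d}\to B^*$ on every instance with $n\le2$ and affine $b,\sigma$.
3. $\rho_d\to\infty$ and $\rho_d/d\to0$.

For example, $\delta_d=d^{-d/2}$ always works. Each of $10^{-8}$, $2^{-100d}$, $1/d!$ and $0$ fails on some instance. We treat the three regimes in turn and then deduce the theorem.

### 3.1 Analysis at Low Precision

On $[-r,r]^N$, each residual in (3) is bounded by
$$\eta(d,\delta,r)=\delta\sum_{|\gamma|\le d}r^{|\gamma|},$$
which is at most $\delta(d+1)^Nr^d$ when $r\ge1$. Hence $p+\eta c$ is $r$-feasible for every accepted $p$, and
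$$B_{d,\delta}\le B(r)+c(0)\,\eta(d,\delta,r)/Z.\tag{4}$$

**Theorem 2.** On every instance, the following hold, also along subsequences.

(a) If $\limsup\rho_d\le\rho$ with $0<\rho<\infty$, then $\liminf B_{d,\delta_d}\ge B(\rho)$.

(b) If $\delta_d\to0$ and $\liminf\rho_d>r>0$, then $\limsup B_{d,\delta_d}\le B(r)$.

In particular, if $\delta_d\to0$ and $\rho_d$ tends to a continuity point $\rho$ of the monotone function $B(\cdot)$, then $B_{d,\delta_d}\to B(\rho)$.

*Proof.* Part (b) follows from (4), since $\eta(d,\delta_d,r)\to0$.

For (a), take a $\rho$-feasible function and add a small multiple of $c$. By compactness, the inequalities now hold strictly on $S_j\cap[-r,r]^N$ for some $r>\rho$. Approximation in $C^{1,2}$ on compact sets gives a polynomial $p$ with the same property and almost the same value of $J$.

Putinar's theorem (1993) states that a polynomial positive on $S$ lies in $Q(S)$, provided $Q(S)$ contains $M-\|z\|^2$ for some $M$. Adding the cube constraints to the description therefore gives
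$$F_jp=q+\sum_is_i\,(1-z_i^2/r^2),\qquad q\in Q(S_j),\quad s_i\text{ SOS}.$$
Let $d_0$ be an even bound on the degrees of the $s_i$. For $d>d_0$, the univariate polynomial $1-y^2+y^{d-d_0}$ is nonnegative, hence SOS. So for large $d$,
$$F_jp+\sum_is_i\,(z_i/r)^{d-d_0}\in Q_d(S_j).$$
The added coefficients are $O(r^{-d})=o(\delta_d)$. ∎

The resulting overestimate can be almost one, even at small degrees.

**Proposition 1.** Let $dX=\mu\,dt+dW$, $x_0=0$, $\mathcal X=\mathbb R$ and $\mathcal G=(-\infty,-1]$. Let $r>0$ and $\mu\ge r\max\{1,\alpha\}$. Then $\mathbb P(\tau_{\mathcal G}\le T)\le e^{-2\mu}$, but
$$B_{d,\delta}\ge1-\frac r{\mu Z}\qquad\text{whenever }d\ge2\text{ and }\delta\ge r^{-d}.$$

*Proof.* The probability of ever reaching $-1$ is $e^{-2\mu}$. For $p=(r-x)/\mu$ we have $F_1p=F_2p=\alpha p$. The polynomial $p+\frac r\mu(x/r)^d$ is nonnegative on $\mathbb R$, hence SOS. So $p$ is accepted. ∎

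Take $\alpha=0.1$, $T=100$, $r=3$ and $\mu=30$. The program with $d=18$ and $\delta=10^{-8}$ then accepts a lower bound above $0.98$ for an event of probability at most $e^{-60}$.

### 3.2 Convergence inside the Window

The next lemma shows that the overestimate vanishes as the cube grows.

**Lemma 1.** Put $V=\log(1+\|x\|^2)+C_0c$ and $C_1=(c(0)+1)V(0,x_0)/Z$. Let $r\ge\max\{4,T,2\|x_0\|\}$. For every $r$-feasible $p$ there is a feasible $\tilde p$ such that $J(\tilde p)\ge J(p)-C_1/\log r$, and $\tilde p-c$ is a positive constant for $\|x\|\ge r$.

Combining this with (2) and (4), we obtain for these $r$
$$B_{d,\delta}-\frac{c(0)}Z\,\delta(d+1)^Nr^d-\frac{C_1}{\log r}\ \le\ B^*\ \le\ \mathbb P(\tau_{\mathcal G}\le T).\tag{5}$$
This turns an inexact solution into a rigorous bound. With $r=\rho_d/2\to\infty$, both correction terms tend to zero.

**Theorem 3.** For every instance and every $\varepsilon>0$, there is $\Lambda$ such that $B_{d,(\Lambda/d)^d}\ge B^*-\varepsilon$ for all large $d$.

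Lemma 1 and Theorem 3 are proved in the Appendix.

### 3.3 A Lower Bound at High Precision

Consider the planar linear system
$$dX=-\nu X\,dt+X\,dW_1+\begin{pmatrix}0&-1\\1&0\end{pmatrix}X\,dW_2,\qquad x_0=(2,0),\tag{6}$$
with $\mathcal X=\mathbb R^2$ and $\mathcal G=\{1-w\le\|x\|^2\le1\}$, where $0<w<1$. With $g=(\|x\|^2-1)(\|x\|^2-1+w)$, we have $K=\{g\ge0\}$ and $\partial\mathcal G=\{\pm g\ge0\}$.

**Theorem 4.** Fix $T$, $\alpha$, $\kappa>0$ and $\varepsilon\in(0,1)$. There are $\nu,w$ for which (6) has $B^*\ge1-\varepsilon$, while
$$B_{d,\delta}\le\varepsilon\qquad\text{for all large }d\text{ and all }0\le\delta\le(\kappa/d)^d.$$

The proof is in the Appendix. At this precision the inequalities are effectively enforced up to a radius proportional to $d$. A polynomial of degree $d$ that is controlled that far cannot vary enough to detect a thin target.

*Proof of Theorem 1.* Assume statement 3. Inequality (5) with $r=\rho_d/2$ gives $\limsup B_{d,\delta_d}\le B^*$. For every $\Lambda$ we eventually have $\delta_d\ge(\Lambda/d)^d$, so Theorem 3 gives $\liminf B_{d,\delta_d}\ge B^*$. This proves statement 1, which implies statement 2.

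If statement 3 fails, then $\rho_d\le r$ infinitely often for some $r$, or $\rho_d\ge d/\kappa$ infinitely often for some $\kappa$. In the first case, Proposition 1 with large $\mu$ contradicts statement 2. In the second case, Theorem 4 with $\varepsilon=1/3$ does. ∎

**Remark 1.** Our upper bounds on $B_{d,\delta}$ use only that $q_j$ has degree at most $d$ and is nonnegative on $S_j$. Theorem 1 therefore remains true if $Q_d(S_j)$ is replaced by any larger cone of such polynomials. A stronger Positivstellensatz does not widen the window.

## 4. Examples

We now analyze Example 3 of Xue et al. (2025) with its unbounded safe set:
$$dX=-X\,dt+\tfrac{\sqrt2}2X\,dW,\quad x_0=-0.8,\quad\mathcal X=(-\infty,1),\quad\mathcal G=[-0.1,0.1],$$
with $T=100$ and $\alpha=0.1$. We describe $K$ by the polynomials $1-x$, $g=100x^2-1$ and $(1-x)g$, and $\partial\mathcal X$ by $\pm(1-x)$.

Let $a=(\sqrt{26.6}-5)/2$, and define $u_\infty(y)=y^{-a}$ and
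$$u_L(y)=y^{-a}+\frac{1-L^{-a}}{L^{5+a}-L^{-a}}\,(y^{5+a}-y^{-a}).$$

**Theorem 5.** For this instance the following hold.

(a) Every feasible stationary polynomial has $J<0$. Every feasible polynomial of degree at most one in $t$ has $J<1/11$. Both statements hold for all degrees in $x$.

(b) In the stationary case, for $1\le r\le\infty$ and with $B(\infty)=B^*$,
$$B(r)=1-\frac{1-u_{10r}(8)}{1-e^{-10}}.$$
In particular, $B^*\approx0.8489$, $B(1)\approx0.9023$, and $B(r)>B^*$ for finite $r$.

(c) In the stationary case, $B_{d,\delta_d}\to B^*$ if and only if $\rho_d\to\infty$ and $\rho_d/d^2\to0$.

*Proof.* Use the coordinate $y=-10x$. The initial state is $8$ and $K=[-10,-1]\cup[1,\infty)$. Moreover $\mathcal Ly^k=\lambda_ky^k$ with $\lambda_k=k(k-5)/4$.

(a) Let $\alpha'\in\{0.1,0.11\}$. Suppose that a polynomial $P(y)$ and $q=\alpha'P-\mathcal LP-1$ are both nonnegative on $K$. We claim that $P(8)\ge1/\alpha'$.

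Since $\lambda_k>\alpha'$ for $k\ge6$, comparing leading coefficients gives $\deg P\le5$. Define a linear functional by
$$I(y^k)=\frac{8^k\alpha'}{\alpha'-\lambda_k},\qquad0\le k\le5.$$
Then $\alpha'P(8)-1=I(q)$. There is a unique quadrature rule $I'$ with nodes $-1,1,5,10,20\in K$ that agrees with $I$ in degrees at most four. Its weights, rounded, are as follows.

| $\alpha'$ | $-1$ | $1$ | $5$ | $10$ | $20$ |
|---|---|---|---|---|---|
| 0.1 | 0.28086 | 0.67863 | 0.016768 | 0.022920 | 0.000823 |
| 0.11 | 0.27409 | 0.67352 | 0.028008 | 0.023416 | 0.000958 |

All weights are positive, and $I'(y^5)<6000<8^5=I(y^5)$. The coefficient of $y^5$ in $q$ is nonnegative. Hence $I(q)\ge I'(q)\ge0$, which proves the claim.

For stationary $p$, take $\alpha'=0.1$ and use $Z<10$. If $p$ is affine in $t$, put $P=p(0,\cdot)$. On $K$ we have $\partial_tp=(p(T,\cdot)-P)/T\ge-P/100$. The first constraint at $t=0$ then shows that the claim applies with $\alpha'=0.11$. This gives $J<1-10/11$.

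(b) Let $L=10r$, and let $\theta$ be the exit time of $Y=-10X$ from $(1,L)$. On this interval, $u_L$ is bounded and solves $\mathcal Lu=\alpha u$, and it equals one at the finite endpoints. So $u_L(y)=\mathbb E_ye^{-\alpha\theta}\le1$.

By Itô's formula, every $r$-feasible $p$ has $p(x_0)\ge\mathbb E\int_0^\theta e^{-\alpha t}dt=(1-u_L(8))/\alpha$. Equality is attained by a smooth function equal to $(1-u_L)/\alpha$ near $[1,L]$ and to $1/\alpha$ near $[-10,-1]$.

Part (c) is proved in the Appendix. ∎

Table 3 of Xue et al. uses degree zero or one in $t$, and its positive entries range from $0.1247$ to $0.9950$. By (a), none is certified by an exactly feasible polynomial of those degrees. The entries are still true lower bounds, because the probability is almost one.

Parts (b) and (c) show how a tolerance can produce sensible values in this situation. For comparison, $d=20$ and $\delta=10^{-8}$ give $\rho\approx2.5$ and $B(\rho)\approx0.85$, and their stationary entries at degree 20 lie between $0.79$ and $0.86$. This agreement is only suggestive, since we have not rerun their solver.

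## 5. Conclusion

Under Assumption 1 and an absolute tolerance on monomial coefficients, SOS programs recover the full strength of the continuous-time conditions of Xue et al. on all instances exactly when $1\ll\delta_d^{-1/d}\ll d$. Inside this window, (5) gives rigorous bounds that converge to $B^*$. Outside it, the error can be almost one. Convergence rates inside the window and the discrete-time conditions are not treated here.

## References

- Henrion, D. (2025). Density, determinacy, duality and a regularized moment-SOS hierarchy. arXiv:2512.05612.
- Hurwitz, A. (1891). Über den Vergleich des arithmetischen und des geometrischen Mittels. *J. Reine Angew. Math.* 108.
- Klep, I., Magron, V., Schötz, M. (2026). The effective Lasserre's perturbative Positivstellensatz. arXiv:2603.13954.
- Kordabad, A.B., Majumdar, R., Motwani, H.J., Soudjani, S. (2025). On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194.
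- Lasserre, J.B. (2006). A sum of squares approximation of nonnegative polynomials. *SIAM J. Optim.* 16.
- Lasserre, J.B., Magron, V. (2019). In SDP relaxations, inaccurate solvers do robust optimization. *SIAM J. Optim.* 29. arXiv:1811.02879.
- Lasserre, J.B., Netzer, T. (2007). SOS approximations of nonnegative polynomials via simple high degree perturbations. *Math. Z.* 256.
- Navascués, M., García-Sáez, A., Acín, A., Pironio, S., Plenio, M.B. (2013). A paradox in bosonic energy computations via semidefinite programming relaxations. *New J. Phys.* 15. arXiv:1203.3777.
- Prajna, S., Jadbabaie, A., Pappas, G.J. (2007). A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Autom. Control* 52.
- Putinar, M. (1993). Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42.
- Roux, P., Voronin, Y.-L., Sankaranarayanan, S. (2018). Validating numerical semidefinite programming solvers for polynomial invariants. *Form. Methods Syst. Des.* 53.
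- Saff, E.B., Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer.
- Steinhardt, J., Tedrake, R. (2012). Finite-time regional verification of stochastic non-linear systems. *Int. J. Robot. Res.* 31.
- Waki, H., Nakata, M., Muramatsu, M. (2012). Strange behaviors of interior-point methods for solving semidefinite programming problems in polynomial optimization. *Comput. Optim. Appl.* 53.
- Xue, B. (2026a). Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981.
- Xue, B. (2026b). Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888.
- Xue, B., Ong, C.-H.L., Wagner, D., Wang, P. (2025). Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems. arXiv:2509.18518.
- Zhao, G. (2026). Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292.
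- Zhao, Y., Gan, T. (2026). Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.

## Appendix

### A.1 Proof of Lemma 1

Assumption 1 gives $\mathcal L\log(1+\|x\|^2)\le C_0$, so $A_jV\ge0$ for all $j$. Put
$$\varepsilon=\frac{c(0)+1}{\log r},\qquad u=p+\varepsilon V-c.$$
On $S_1\cap\{r/2\le\|x\|\le r\}$ we have $p\ge0$ and $V>\log r$, hence $u>1$.

Choose a smooth, concave, nondecreasing $\chi$ that equals the identity on $(-\infty,0]$ and is constant on $[1,\infty)$. Then $0\le\chi'\le1$, $\chi(1)>0$ and $s\chi'(s)\le\chi(s)\le s$. The chain rule gives $A_j\chi(u)\ge\chi'(u)A_ju$. Thus on $S_j\cap[-r,r]^N$,
$$F_j(c+\chi(u))\ge(1-\chi'(u))F_jc+\chi'(u)F_j(p+\varepsilon V)\ge0.$$

Let $\zeta(x)$ be smooth, equal to one for $\|x\|\le r/2$, and supported in $\{\|x\|<r\}$. Set
$$\tilde p=c+\chi(1)+\zeta\,(\chi(u)-\chi(1)).$$
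Near points of $S_1$ with $\|x\|<r/2$, this equals $c+\chi(u)$. Near all other points of $S_1$, it equals the feasible function $c+\chi(1)$. So $\tilde p$ is feasible. Finally, $\tilde p(0,x_0)\le p(0,x_0)+\varepsilon V(0,x_0)$. ∎

### A.2 Proof of Theorem 3

A real Schwartz function is *band-limited* if its Fourier transform has compact support. Such functions are entire and are dense in the real Schwartz space. They are closed under products, derivatives and multiplication by polynomials. Write $[f]_k$ for the Taylor polynomial of $f$ of degree $k$ at the origin.

Call a family of functions *controlled* if one constant $M$ satisfies $|\partial^\gamma f(0)|\le M^{|\gamma|+1}$ for all members $f$ and all $\gamma$. Any fixed polynomial or band-limited function is controlled. So is the family $\cos(\xi\cdot z+\vartheta)$ with $\xi$ bounded. The property is preserved by sums, products, differentiation, Taylor truncation and integration against a finite measure.

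**Lemma 2.** Let $S=\{g_1\ge0,\dots,g_m\ge0\}\subseteq\mathbb R^N$ and $\epsilon>0$. Let $\ell$ be a polynomial with $\ell-2\epsilon\in Q(S)$, and let $\psi\in C_c^\infty$ satisfy $\ell+\psi>2\epsilon$ on $S$. Then $\psi$ has a neighborhood $U$ in the Schwartz space with the following property.

Let $\tilde\psi\in U$ be band-limited. Let $(f_k)$ be a controlled sequence of polynomials such that $\deg f_k\le k+O(1)$ and $f_k$ has the Taylor coefficients of $\ell+\tilde\psi$ through degree $k-O(1)$. Then for some $\Lambda$ and all large $d$,
$$f_{\lfloor d/3\rfloor}+\sum_{i=1}^N(\Lambda z_i/d)^d\in Q_d(S).$$

*Proof. Step 1: smooth squares.* Put $f=\ell+\psi$. Choose smooth $\zeta_1,\zeta_2$ with $\zeta_1^2+\zeta_2^2=1$, such that $\zeta_1$ and $1-\zeta_2$ have compact support and $\zeta_1=1$ on $\operatorname{supp}\psi$. Then $\zeta_2^2(f-2\epsilon)=\zeta_2^2(\ell-2\epsilon)$.

Let $\omega(s)=e^{1/s}$ for $s<0$ and $\omega(s)=0$ otherwise. The function $-\sum_ig_i\,\omega(g_i)^2$ vanishes on $S$ and is positive elsewhere. By compactness, for large $L$,
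$$H=f-2\epsilon-L^2\sum_ig_i\,\omega(g_i)^2$$
is positive on $\operatorname{supp}\zeta_1$. Hence
$$\zeta_1^2(f-2\epsilon)=(\zeta_1\sqrt H)^2+\sum_ig_i\,(L\zeta_1\omega(g_i))^2.$$
Adding the two parts gives a finite sum
$$f-2\epsilon=\sum_lg_{i(l)}(P_l+\phi_l)^2,$$
with polynomials $P_l$ and $\phi_l\in C_c^\infty$. Comparing the two sides outside a compact set gives $\ell-2\epsilon=\sum_lg_{i(l)}P_l^2$.

*Step 2: entire squares.* For band-limited $\tilde\psi$ and $\tilde\phi_l$, put
$$h=\ell+\tilde\psi-2\epsilon-\sum_lg_{i(l)}(P_l+\tilde\phi_l)^2=\tilde\psi-\sum_lg_{i(l)}(2P_l\tilde\phi_l+\tilde\phi_l^2).$$
This function is band-limited. It tends to zero in the Schwartz space as $(\tilde\psi,\tilde\phi_l)\to(\psi,\phi_l)$. Write $h(z)=\int\hat h(\xi)e^{i\xi\cdot z}d\xi$, and fix the $\tilde\phi_l$ and $U$ so that $\|\hat h\|_1\le\epsilon$ whenever $\tilde\psi\in U$. Since $h$ is real and $1+\cos s=2\cos^2(s/2)$,
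$$\ell+\tilde\psi-\epsilon=(\epsilon-\|\hat h\|_1)+\sum_lg_{i(l)}(P_l+\tilde\phi_l)^2+\int2|\hat h(\xi)|\cos^2\frac{\xi\cdot z+\arg\hat h(\xi)}2\,d\xi.$$

*Step 3: truncation.* Replace each function being squared by its Taylor polynomial of degree $k=\lfloor d/3\rfloor$, and call the result $q_k$. The integral is then SOS, because its Gram matrix is an integral of positive semidefinite matrices. So $q_k\in Q_d(S)$ for large $d$.

The polynomials $R_k=f_k-\epsilon-q_k$ form a controlled family, say with constant $M$. For large $d$, every monomial $z^\gamma$ of $R_k$ has degree $j\in[d/4,d]$. The absolute value of its coefficient is at most
$$\frac{M^{j+1}}{\gamma!}\le\frac{M(MN)^j}{j!}\le M\Big(\frac{4eMN}d\Big)^j.$$
Put $\Lambda=8eMN$ and $y=\Lambda z/d$. Then $R_k=\sum a_\gamma y^\gamma$, where
$$\Delta:=\sum|a_\gamma|\le M(d+1)^N2^{-d/4}\to0.$$

Hurwitz (1891) proved that $\sum_i\gamma_iy_i^d-d\,y^\gamma$ is SOS when $|\gamma|=d$ is even. Add one variable, set it to one, and change the sign of a variable if needed. This shows that $1+\sum_iy_i^d\pm y^\gamma$ is SOS whenever $|\gamma|\le d$. Therefore $R_k+\Delta(1+\sum_iy_i^d)$ is SOS. Once $\Delta\le\min\{\epsilon,1\}$, we conclude that $f_k+\sum_iy_i^d\in Q_d(S)$. ∎

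*Proof of Theorem 3.* Apply Lemma 1 with large $r$ to a nearly optimal feasible function. Mollify the compactly supported part, after extending it beyond $[0,T]$ in the time-dependent case, and add a small multiple of $c$. This gives
$$p=p_0+\phi,\qquad p_0=\lambda c+\lambda',\quad\lambda>1,\quad\lambda'>0,\quad\phi\in C_c^\infty(\mathbb R^N),\tag{7}$$
with $J(p)>B^*-\varepsilon$ and $\inf_{S_j}F_jp>0$ for each $j$.

The polynomial $\ell_j=F_jp_0$ depends only on $t$, is affine, and is positive on $[0,T]$. In the time-dependent case, $t$ and $T-t$ belong to $Q(S_j)$, because
$$Tt=t^2+t(T-t),\qquad T(T-t)=(T-t)^2+t(T-t).$$
So Lemma 2 applies to $\ell_j$ and $\psi_j=A_j\phi$ for small $\epsilon$, and gives neighborhoods $U_j$.

Each $A_j$ is continuous on the Schwartz space. Choose a band-limited $\tilde\phi$ with $A_j\tilde\phi\in U_j$ for all $j$ and $J(p_0+\tilde\phi)>B^*-\varepsilon$. Let $p_k=p_0+[\tilde\phi]_k$.

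The sequence $F_jp_k$ is controlled, has degree at most $k+O(1)$, and agrees with $\ell_j+A_j\tilde\phi$ through degree $k-2$. By Lemma 2, $p_{\lfloor d/3\rfloor}$ is $(d,(\Lambda/d)^d)$-accepted for some $\Lambda$ and all large $d$. Finally, $J(p_k)\to J(p_0+\tilde\phi)$ because $\tilde\phi$ is entire. ∎

### A.3 Proof of Theorem 4

**Lemma 3.** Let $Y$ be a nondegenerate geometric Brownian motion with $Y_0\ge2$, and let $0<t_0<T$. For $R\ge\max\{8,Y_0\}$, let $\tau$ and $\tau^+$ be its hitting times of $1$ and $2R$. There is a constant $C$, depending only on the law of $Y$, $t_0$ and $T$, such that
$$\max_{[0,1]}|P|\le Ce^{4k/\sqrt R}\;\mathbb E\big[|P(Y_t)|;\ t<\tau\wedge\tau^+\big]$$
for all $t\in[t_0,T]$ and all polynomials $P$ of degree at most $k$.

*Proof.* Condition on $Y_t=s\in[2,R]$. Then $\log Y$ is a Brownian bridge whose mean stays at distance at least $\log2$ from both $0$ and $\log2R$. The probability that it avoids both levels is therefore bounded below uniformly. By the lognormal density formula, the killed process has density at least $c_1e^{-A\log^2s}$ on $[2,R]$. Here $c_1,A>0$ do not depend on $R$ or $t$.

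Fix $y\in[0,1]$. For the complement of $[2,R]$ in the Riemann sphere, the Green function with pole at infinity and the density of harmonic measure at $y$ are (see Saff and Totik, 1997)
$$G(y)=\operatorname{arcosh}\Big(1+\frac{2(2-y)}{R-2}\Big)\le\frac4{\sqrt R},\qquad\omega(s)=\frac{\sqrt{(2-y)(R-y)}}{\pi(s-y)\sqrt{(s-2)(R-s)}}.$$
The function $\log|P|-kG$ is subharmonic on this complement. Together with Jensen's inequality, this gives
$$
\begin{aligned}
\log|P(y)|-kG(y)&\le\int_2^R\omega\log|P|\,ds\\
&\le\log\int_2^R|P|e^{-A\log^2s}ds+\int_2^R\omega\,(\log\omega+A\log^2s)\,ds.
\end{aligned}
$$

On $[2,R/2]$ we have $\omega\le C/(s\sqrt{s-2})$. On $[R/2,R]$ we have $\omega\le C/(R\sqrt{R-s})$. Since $\omega\log\omega\le2\omega^{3/2}$, the last integral is bounded above uniformly in $R$ and $y$. Exponentiating and using the density bound proves the lemma. ∎

*Proof of Theorem 4.* In complex notation, (6) has the solution $X_t=2\exp(-\nu t+W_1(t)+iW_2(t))$. Thus $Y=\|X\|^2$ is a geometric Brownian motion with $Y_0=4$. The direction $e^{iW_2(t)}$ is independent of the process $Y$.

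*Step 1: a good smooth barrier.* Take a smooth $p$ equal to $\nu^{-1}\log\|x\|$ near $\{\|x\|\ge1\}$ and to $c$ near the inner disc $\{\|x\|^2\le1-w\}$. It is feasible because $\mathcal L\log\|x\|=-\nu$. So $B^*\ge1-\log2/(\nu Z)$ for every $w$.

Fix $\nu$ so that this is at least $1-\varepsilon$. Then fix $t_0\in(0,T)$ with $\mathbb P(\tau\le t_0)\le\varepsilon/3$. Constants $C$ below depend only on $\nu,t_0,T$.

By monotonicity we may take $\delta=(\kappa/d)^d$. Put $r=d/(2\kappa)$ and $R=r^2/2$. For large $d$, all residuals are bounded by $\eta=(d+1)^32^{-d}$ on $[0,T]\times\{\|x\|\le r\}$.

*Step 2: negative values inside the target.* Let $q(x)$ have degree at most $d$ and be nonnegative on $K$. We claim that for $t\in[t_0,T]$,
$$\mathbb E[q^-(X_t)]\le D\,\mathbb E[q(X_t);\ t<\tau\wedge\tau^+],\qquad D=Cwe^{6\kappa}.\tag{8}$$

For a unit vector $u$, write $q(su)=P_0(s^2)+sP_1(s^2)$. For $y\ge1$, both values $q(\pm\sqrt y\,u)$ are nonnegative, so
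$$|P_1(y)|\le P_0(y)=\tfrac12\big(q(\sqrt y\,u)+q(-\sqrt y\,u)\big).$$
Apply Lemma 3 to $P_0$ and $P_1$ with $k=d/2$. Since $2d/\sqrt R\le6\kappa$,
$$\max_{0\le s\le1}|q(su)|\le Ce^{6\kappa}\,\mathbb E\big[q(\sqrt{Y_t}\,u)+q(-\sqrt{Y_t}\,u);\ t<\tau\wedge\tau^+\big].$$

The variable $q^-(\sqrt{Y_t}\,u)$ vanishes unless $1-w\le Y_t\le1$, an event of probability at most $Cw$. For $t\in[t_0,T]$, the density of the direction on the circle lies between two positive constants. Integrating over $u$ proves (8). Now fix $w$ so that $D\le\varepsilon/3$.

*Step 3: two stopping rules.* Let $p$ be accepted, with $q_j$ as in (3). For a stopping time $\theta\le\tau^+\wedge T$, put
$$m(\theta)=\mathbb E\int_0^\theta e^{-\alpha t}dt,\qquad\Gamma(\theta)=\mathbb E\Big[e^{-\alpha\theta}q_4(\theta,X_\theta)+\int_0^\theta e^{-\alpha t}q_1(t,X_t)\,dt\Big].$$
The identities (3) also hold inside the target. So Dynkin's formula gives
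$$p(0,x_0)\ge m(\theta)+\Gamma(\theta)-(1+T)\eta.\tag{9}$$

Let $\tau'=\tau$ if $\tau\le t_0$, and $\tau'=\infty$ otherwise. Take
$$\theta_0=\tau\wedge\tau^+\wedge T,\qquad\theta_1=\tau'\wedge\tau^+\wedge T.$$
Thus $\theta_1$ ignores the target after time $t_0$.

All terms in $\Gamma(\theta_0)$ are nonnegative. In $\Gamma(\theta_1)$, the integrand can be negative only for $t>t_0$, and the terminal term only when $\theta_1=T$. By (8),
$$\Gamma(\theta_1)\ge-e^{-\alpha T}\mathbb E[q_4^-(T,X_T)]-\int_{t_0}^Te^{-\alpha t}\mathbb E[q_1^-(t,X_t)]\,dt\ge-D\,\Gamma(\theta_0).$$

Add (9) for $\theta_1$ to $D$ times (9) for $\theta_0$. This gives
$$p(0,x_0)\ge\frac{D\,m(\theta_0)+m(\theta_1)}{1+D}-(1+T)\eta.\tag{10}$$
We have $m(\theta_1)\ge Z\,\mathbb P(\tau>t_0,\ \tau^+>T)$, and $\tau^+\to\infty$ as $d\to\infty$. Hence
$$\limsup_{d\to\infty}B_{d,(\kappa/d)^d}\le1-\frac{1-\varepsilon/3}{1+\varepsilon/3}<\varepsilon.\qquad∎$$

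### A.4 Proof of Theorem 5(c)

*Necessity.* If $\rho_d$ is bounded along a subsequence, Theorems 2(a) and 5(b) rule out convergence to $B^*$.

Suppose instead that $\rho_d\ge d^2/\kappa$ along a subsequence. It suffices to bound $B_{d,\delta}$ for $\delta=(\kappa/d^2)^d$. Put $Y=-10X$, $r=d^2/(2\kappa)$ and $R=5r$. Then $d/\sqrt R$ is constant, and the residuals are at most $\eta=(d+1)2^{-d}$ for $0\le y\le2R$.

Use $m$ and $\Gamma$ as in A.3, now with $\theta_0=\tau\wedge\tau^+$ and $\theta_1=\tau^+$. The terminal term is zero on $\{\theta=\infty\}$. Since $\alpha>0$ and the stopped process is bounded, (9) holds with $1/\alpha$ in place of $T$.

Apply Lemma 3 to $q_1$ and integrate over $t\in[1,2]$. For some $D$ independent of $d$ and $p$, this gives
$$\Gamma(\theta_1)\ge-\alpha^{-1}\max_{0\le y\le1}|q_1|\ge-D\,\Gamma(\theta_0).$$
So (10) holds with the same replacement. Its right side tends to
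$$\frac{D\,m(\tau)+1/\alpha}{1+D}>m(\tau).$$
By part (b), $B^*=1-m(\tau)/Z$. Hence $\limsup B_{d,\delta}<B^*$.

*Sufficiency.* The upper limit is at most $B^*$ by (5). For the lower limit, take $p=p_0+\phi$ as in (7), with $p_0$ constant. Substitute $x=1-s^2$ and put $\Phi(s)=\phi(1-s^2)$, an even function in $C_c^\infty$.

The operator $\partial_x$ becomes $-(2s)^{-1}\partial_s$. For even $f$,
$$\frac{f'(s)}s=\int_0^1f''(\lambda s)\,d\lambda.$$
So this operator is continuous on even Schwartz functions, and it preserves band-limitedness and controlled even families. It lowers the order of vanishing at zero by at most two.

We can therefore repeat the proof of Theorem 3 for $j=1,4$ in the variable $s$. Use an even band-limited approximation $\tilde\Phi$, the single generator $g(1-s^2)$, and degree $2d$. With $k=\lfloor2d/3\rfloor$, the even polynomial $p_k=p_0+[\tilde\Phi]_k$ is a polynomial in $x$ of degree at most $d/3$. Lemma 2 gives
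$$F_jp_k+\Big(\frac{\Lambda s}{2d}\Big)^{2d}=\Sigma_0(s)+\Sigma_1(s)\,g(1-s^2),$$
where $\Sigma_0,\Sigma_1$ are SOS and both terms on the right have degree at most $2d$.

The even part of $(P_0(s^2)+sP_1(s^2))^2$ is $P_0(s^2)^2+s^2P_1(s^2)^2$. Taking even parts therefore gives
$$F_jp_k+\Big(\frac{\Lambda}{2d}\Big)^{2d}(1-x)^d\in Q_d(K).$$
The added coefficients are at most $(\Lambda^2/(2d^2))^d$ in absolute value. This is eventually below $\delta_d$, because $\rho_d=o(d^2)$.

It remains to check the constraint on $\partial\mathcal X=\{1\}$. If $\tilde\Phi$ is close enough to $\Phi$, then $F_3p_k(1)>0$. Write $F_3p_k=F_3p_k(1)+(1-x)h$, where $\deg h\le d/3$. Since $h=\frac14(h+1)^2-\frac14(h-1)^2$, we get $F_3p_k\in Q_d(\partial\mathcal X)$.

Thus $p_k$ is accepted for large $d$. As in Theorem 3, $J(p_k)>B^*-\varepsilon$ for large $d$ when $\tilde\Phi$ is close enough to $\Phi$. ∎
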